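# Sharp constants for the Bennett-Orlicz norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wellner (2017) used the function in Bennett's inequality to define a family of Orlicz norms indexed by $L>0$. We determine how large these norms can be for a sum of independent centered real variables, each bounded by $b$, with total variance $\sigma^2$. The norm is at most $\max\{\sqrt{8/3}\,\sigma,\,2b/L\}$. Examples show that this bound is the exact worst case when the second term is the larger, and is within a factor $1+L$ of the worst case otherwise.

The upper bound comes from a chi-square bound for Bennett's exponent. This holds for bounded independent centered summands in Hilbert space, with the weak variance as the variance parameter and the effective dimension as the number of degrees of freedom. A version for real martingales with bounded increments and bounded predictable variation is optimal within a factor $\sqrt2$ for all parameter values. The analogous chi-square bounds are false for Bernstein's function under Bernstein's moment condition, and for the "arcsinh" function with symmetric summands.

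## 1. Orlicz norms and Bennett's inequality

For $x\ge0$ put
$$h_2(x)=(1+x)\log(1+x)-x=\tfrac12x^2\psi(x).$$
The function $\psi$ is decreasing, $\psi(0)=1$, and $\psi(x)\ge(1+x/3)^{-1}$; see Shorack and Wellner (1986), page 441. For $L>0$ let
$$\Psi_2(x;L)=\exp\Big\{\frac2{L^2}h_2(Lx)\Big\}-1=\exp\{x^2\psi(Lx)\}-1 .$$
The *Bennett-Orlicz norm* of Wellner (2017) is
$$\|Z\|_{\Psi_2(\cdot;L)}=\inf\{c>0:\ E\Psi_2(|Z|/c;L)\le1\}.$$
It is modelled on the Bernstein-Orlicz norm of van de Geer and Lederer (2013). When $Z$ is a vector, $|Z|$ denotes its norm.

Let $S$ be a sum of independent centered real variables with $|X_i|\le b$ and $\operatorname{Var}S\le\sigma^2$. The inequality of Bennett (1962) gives
$$P(|S|\ge z)\le2\exp\Big\{-\frac{\sigma^2}{b^2}h_2\Big(\frac{bz}{\sigma^2}\Big)\Big\}.\tag{1.1}$$
Integrating this bound, as in Lemma 3.2 of Wellner (2017), yields
$$\|S\|_{\Psi_2(\cdot;L)}\le\sqrt6\,\sigma\qquad\text{for }L=\sqrt6\,b/\sigma.\tag{1.2}$$
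Wellner's Corollary 3.1 points out that the true constant in the Gaussian limit is $\sqrt{8/3}$.

We ask how far (1.2) can be improved. One would like to lower the right side, and also to lower $L$, since this strengthens the norm. Gaussian variables restrict the first improvement and Poisson variables restrict the second. We show that both limits are reached together:
$$\|S\|_{\Psi_2(\cdot;L)}\le\sqrt{8/3}\,\sigma\qquad\text{for }L=\sqrt{3/2}\,b/\sigma.\tag{1.3}$$
For every $\sigma$ and $b$, the right side of (1.3) is the supremum of the left side.

We work in the following setting. For $\sigma,b>0$ and real $k\ge1$, let $\mathcal S(\sigma,k,b)$ be the class of finite sums $S=X_1+\dots+X_n$ of independent centered vectors in a separable real Hilbert space such that
$$|X_i|\le b,\qquad \sup_{|\theta|=1}\sum_iE\langle\theta,X_i\rangle^2\le\sigma^2,\qquad\sum_iE|X_i|^2\le k\sigma^2 .$$
Thus $\sigma^2$ bounds the weak variance and $k$ is an effective dimension. Real sums correspond to $k=1$.

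Section 2 proves the underlying exponential inequality. Section 3 gives upper and lower bounds for the worst-case norm, and Section 4 treats martingales. Section 5 contains the counterexamples, and Section 6 makes comparisons with earlier work. Two calculus lemmas are proved in the Appendix.

## 2. A chi-square bound for Bennett's exponent

If $G_k$ is a standard Gaussian vector in $\mathbb R^k$ and $V>\sigma^2$, then
$$E\exp\{|\sigma G_k|^2/(2V)\}=(1-\sigma^2/V)^{-k/2}.$$
The right side remains an upper bound for bounded sums once the square is replaced by Bennett's function.

**Theorem 2.1.** *If $S\in\mathcal S(\sigma,k,b)$ and $V>\sigma^2$, then*
$$E\exp\Big\{\frac V{b^2}h_2\Big(\frac{b|S|}V\Big)\Big\}\le\Big(1-\frac{\sigma^2}V\Big)^{-k/2}.\tag{2.1}$$

By scaling it suffices to treat $b=1$. For $r\ge0$ and $V>0$ we write throughout
$$u=r/V,\qquad \ell=\log(1+u),\qquad\varphi=u-\ell,\qquad F_V(r)=\exp\{Vh_2(u)\}.$$
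Then
$$\partial_rF_V=\ell F_V,\qquad\partial_VF_V=-\varphi F_V.\tag{2.2}$$
For a vector $x$ take $r=|x|$ and $\theta=x/r$, with $\theta=0$ if $x=0$, and define
$$K_V(x,d)=F_V(r)\Big\{\varphi\,\langle\theta,d\rangle^2+\frac{|d|^2}{2V}\Big\}.$$

**Lemma 2.1.** *If $|d|\le1$, then*
$$F_V(|x+d|)\le F_V(r)+\ell F_V(r)\langle\theta,d\rangle+K_V(x,d).$$

**Lemma 2.2.** *For every $d$ and $V$, the function $x\mapsto K_V(x,d)$ is convex.*

In Lemma 2.1 the unbounded factor $\varphi$ multiplies only the radial component of $d$. By (2.2), this term can be cancelled by letting $V$ grow at the rate of the weak variance. Lemma 2.2 allows us to do this when the summands have different distributions.

**Proof of Theorem 2.1.** For $0\le t\le1$, form $S_t$ by keeping each summand independently with probability $t$. Let $S_t^{(i)}$ be the same sum with the $i$-th term omitted. Put
$$V_t=V-(1-t)\sigma^2,\qquad g(t)=EF_{V_t}(|S_t|).$$
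The sums are bounded, and for fixed $V$ the expectation is multilinear in the $n$ retention probabilities. Hence $g$ is continuously differentiable, and
$$g'(t)=\sum_iE\big\{F_{V_t}(|S_t^{(i)}+X_i|)-F_{V_t}(|S_t^{(i)}|)\big\}-\sigma^2E\big\{(\varphi F_{V_t})(|S_t|)\big\}.$$

Let $K_i(x)=EK_{V_t}(x,X_i)$. Since $EX_i=0$, Lemma 2.1 bounds the $i$-th term of the sum by $EK_i(S_t^{(i)})$. The vector $S_t-S_t^{(i)}$ is centered and independent of $S_t^{(i)}$. Therefore Lemma 2.2 and Jensen's inequality give
$$EK_i(S_t^{(i)})\le EK_i(S_t).$$
All the $K_i$ are now evaluated at the same point, and the assumptions on $S$ imply
$$\sum_iK_i(x)\le F_{V_t}(r)\Big\{\sigma^2\varphi+\frac{k\sigma^2}{2V_t}\Big\}.$$
The terms containing $\varphi$ cancel, leaving $g'(t)\le k\sigma^2g(t)/(2V_t)$. Since $g(0)=1$, integration gives $g(1)\le(V_1/V_0)^{k/2}$, which is (2.1). $\square$

**Corollary 2.1.** *Let $S\in\mathcal S(\sigma,k,b)$ and $\Delta=2(\sigma^2/b^2)\,h_2(b|S|/\sigma^2)$. Then*
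$$Ee^{\alpha\Delta/2}\le(1-\alpha)^{-k/2}\qquad\text{for }0<\alpha<1,$$
*and*
$$P(\Delta\ge z)\le(z/k)^{k/2}e^{-(z-k)/2}\qquad\text{for }z>k.\tag{2.3}$$

**Proof.** Take $V=\sigma^2/\alpha$. The exponent in (2.1) is then $\alpha|S|^2\psi(\alpha b|S|/\sigma^2)/(2\sigma^2)$, which is at least $\alpha\Delta/2$ because $\psi$ decreases. For (2.3), apply Markov's inequality with $\alpha=1-k/z$. $\square$

## 3. The worst-case Bennett-Orlicz norm

Define
$$\mathcal N(L)=\sup_{S\in\mathcal S(\sigma,k,b)}\|S\|_{\Psi_2(\cdot;L)},\qquad\gamma_k=\Big(\frac2{1-4^{-1/k}}\Big)^{1/2}.$$
In particular $\gamma_1=\sqrt{8/3}$.

**Theorem 3.1.** *Let $\sigma,b,L>0$ and $k\ge1$.*

*(i)* $\ \mathcal N(L)\le\max\{\gamma_k\sigma,\ 2b/L\}$.

*(ii)* $\ \mathcal N(L)\ge2b/L$. *Hence $\mathcal N(L)=2b/L$ whenever $L\le2b/(\gamma_k\sigma)$.*

*(iii) If $k$ is an integer, then $\mathcal N(L)\ge\gamma_k\sigma/(1+L)$.*

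*Real sums suffice for (ii), and sums in $\mathbb R^k$ suffice for (iii).*

**Proof.** (i) Let $c=\max\{\gamma_k\sigma,2b/L\}$ and $V=c^2/2$. Then $V>\sigma^2$ and $L/c\ge b/V$, so
$$\frac{r^2}{c^2}\psi\Big(\frac{Lr}c\Big)\le\frac{r^2}{2V}\psi\Big(\frac{br}V\Big)=\frac V{b^2}h_2\Big(\frac{br}V\Big).$$
Theorem 2.1 now gives
$$1+E\Psi_2(|S|/c;L)\le(1-2/\gamma_k^2)^{-k/2}=2.$$

(ii) By Fatou's lemma, every limit in law of members of $\mathcal S(\sigma,k,b)$ has norm at most $\mathcal N(L)$. Centered binomial variables multiplied by $b$ give the limit $b(N-\nu)$, where $N$ is Poisson with mean $\nu=\sigma^2/b^2$. As $j\to\infty$,
$$\log P(N=j)\sim-j\log j,\qquad\frac2{L^2}h_2\Big(\frac{Lb(j-\nu)}c\Big)\sim\frac{2b}{Lc}\,j\log j .$$
Thus $E\Psi_2(b|N-\nu|/c;L)=\infty$ whenever $c<2b/L$.

(iii) Sums of small Rademacher steps along $k$ orthonormal vectors give the limit $\sigma G_k$. Put $Y=|G_k|/\gamma_k$ and $s=1+L$. It suffices to show that
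$$E\exp\{s^2Y^2\psi(LsY)\}>2.$$

The variable $Y^2$ has the gamma law with shape $k/2$ and scale $1-4^{-1/k}$, so $Ee^{Y^2}=2$. Let $Q$ be the probability measure with density $e^{Y^2}/2$. Let $Q'$ have density proportional to $Y^2$ with respect to $Q$. Under $Q'$, the law of $Y^2$ is gamma with shape $k/2+1\le 3k/2$ and scale $4^{1/k}-1\le3/k$. Hence $E_{Q'}Y^2\le9/2$ and $E_{Q'}Y<3$. The lower bound for $\psi$ and Jensen's inequality give
$$s^2E_{Q'}\psi(LsY)\ge\frac{s^2}{1+Ls}>1 .$$
By Jensen's inequality once more,
$$E\exp\{s^2Y^2\psi(LsY)\}\ge2\exp\Big\{E_Q(Y^2)\,\big(s^2E_{Q'}\psi(LsY)-1\big)\Big\}>2.\qquad\square$$

The proof also determines the norm of a Poisson variable exactly, over a range of $L$.

**Example 3.1.** If $N\sim\mathrm{Poisson}(\nu)$, then
$$\|N-\nu\|_{\Psi_2(\cdot;L)}=2/L\qquad\text{for all }0<L\le\sqrt{3/(2\nu)}.$$

**Remark 3.1.** No argument using only the tail bound (1.1) can give (1.3). Take $\sigma=1$, and let $Z\ge0$ have as its tail function the right side of (1.1), truncated at $1$. As $b\to0$, $Z$ converges in law to a variable $Z_0$ for which $Z_0^2/2-\log2$ is standard exponential. Now $Ee^{\alpha Z_0^2/2}=2^\alpha/(1-\alpha)$, which exceeds $2$ at $\alpha=0.36$. By Fatou's lemma,
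$$\liminf_{b,L\to0}\|Z\|_{\Psi_2(\cdot;L)}\ge\sqrt{2/0.36}>2.35 .$$
For comparison, $\sqrt6\approx2.45$ and $\sqrt{8/3}\approx1.63$.

**Corollary 3.1.** *Let $S_1,\dots,S_m\in\mathcal S(\sigma,k,b)$ have any joint distribution, and put $V=\gamma_k^2\sigma^2/2$. Then*
$$E\max_{j\le m}|S_j|\le\frac Vb\,h_2^{-1}\Big(\frac{b^2\log(1+m)}V\Big).\tag{3.1}$$

**Proof.** Take $c=\gamma_k\sigma$ and $L=2b/c$. As in Wellner's Lemma 3.3, Jensen's inequality gives
$$\Psi_2\big(E\max_j|S_j|/c;L\big)\le\sum_jE\Psi_2(|S_j|/c;L)\le m.$$
Now invert $\Psi_2(\cdot;L)$. $\square$

As $m\to\infty$ with the other parameters fixed, the right side of (3.1) is asymptotic to $b\log m/\log\log m$. Independent copies of $b(N-\nu)$ attain this rate with the same constant. The bound obtained from (1.2) is asymptotically three times as large.

**Remark 3.2.** We have kept $h_2^{-1}$ in (3.1) because the simplification
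$$\Psi_2^{-1}(m;L)\le2\{Lt/\log t+\sqrt t\},\qquad t=\log(1+m),$$
stated at the end of Wellner's Lemma 3.3, does not hold uniformly in $L$. For $L=t^{-1/2}\log t$ its right side equals $4\sqrt t$, while its left side is asymptotic to $\sqrt t\,\log t/(4\log\log t)$. The left side is attained as an expected maximum. Indeed, if $A_1,\dots,A_m$ is a partition into events of probability $1/m$, then each variable $\Psi_2^{-1}(m;L)1_{A_j}$ has norm $1$.

## 4. Martingales and a nearly extremal example

Following Pinelis (1994), call a separable Banach space $(2,D)$-*smooth*, where $D\ge1$, if
$$|x+d|^2+|x-d|^2\le2|x|^2+2D^2|d|^2\qquad\text{for all }x,d .$$
Hilbert space has $D=1$. In such a space the convex function $t\mapsto|x+td|^2$ becomes concave when $D^2t^2|d|^2$ is subtracted, so it is differentiable. Consequently each $x\ne0$ has a unique norming functional $\theta$, the derivative of the norm at $x$, and
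$$|x|+\theta(d)\le|x+d|,\qquad|x+d|^2\le|x|^2+2|x|\theta(d)+D^2|d|^2 .\tag{4.1}$$
These inequalities also hold at $x=0$ with $\theta=0$.

Let $(M_n)$ be a martingale in such a space, with $M_0=0$ and increments satisfying $|d_n|\le b$. Write $E_{n-1}$ for integration against the conditional law of $d_n$ given the past, and set
$$w_n=\sup_{|\theta|\le1}E_{n-1}\theta(d_n)^2,\qquad t_n=E_{n-1}|d_n|^2 ,$$
where the supremum runs over the dual unit ball.

**Theorem 4.1.** *Let $(V_n)$ be predictable, with $V_0=a>0$ and $V_n-V_{n-1}\ge w_n$. Then*
$$\exp\Big\{\frac{V_n}{b^2}h_2\Big(\frac{b|M_n|}{V_n}\Big)-\Big(D^2-\frac12\Big)\sum_{i\le n}\frac{t_i}{V_i}\Big\}$$
*is a supermartingale. In Hilbert space, with $V_n=a+t_1+\dots+t_n$, so is*
$$\Big(\frac a{V_n}\Big)^{1/2}\exp\Big\{\frac{V_n}{b^2}h_2\Big(\frac{b|M_n|}{V_n}\Big)\Big\}.\tag{4.2}$$

**Proof.** Take $b=1$ and $r=|M_{n-1}|$, and evaluate $\varphi$ at $(r,V_n)$. By (4.1) and Lemma 7.1 of the Appendix,
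$$E_{n-1}F_{V_n}(|M_n|)\le F_{V_n}(r)\exp\Big\{\varphi w_n+\Big(D^2-\frac12\Big)\frac{t_n}{V_n}\Big\}.$$
Since $\varphi$ decreases in $V$, (2.2) gives $F_{V_n}(r)e^{\varphi w_n}\le F_{V_{n-1}}(r)$. This proves the first claim. For the second, use $w_n\le t_n$ and $t_n/V_n\le\log(V_n/V_{n-1})$. $\square$

For i.i.d. summands we may let $V_n$ increase in equal steps from $V-\sigma^2$ to $V$. Thus, in the i.i.d. case, (2.1) extends to $(2,D)$-smooth spaces with $k$ replaced by $(2D^2-1)k$.

The next result shows that (4.2) loses little even far from the Gaussian limit.

**Theorem 4.2.** *Let $V>\sigma^2$. Let $\mathcal B$ be the supremum of $E\exp\{(V/b^2)h_2(b|M_n|/V)\}$ over all $n$ and all real martingales with $M_0=0$, $|d_i|\le b$ and $\sum_{i\le n}t_i\le\sigma^2$ almost surely. Then*
$$\max\Big\{\frac1{\sqrt2},\ \exp\Big(-\frac{b^2}{24(V-\sigma^2)}\Big)\Big\}\le\Big(1-\frac{\sigma^2}V\Big)^{1/2}\mathcal B\le1 .$$
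*The upper bound also holds for Hilbert-valued martingales under the same conditions, and these satisfy*
$$\|M_n\|_{\Psi_2(\cdot;L)}\le\max\{\sqrt{8/3}\,\sigma,\ 2b/L\}.$$

**Proof.** Take $b=1$, $v=\sigma^2$ and $a=V-v$. In (4.2) we have $V_n\le V$, and $V^{-1/2}F_V(r)$ decreases in $V$. This gives the upper bound. The norm bound follows as in Theorem 3.1(i).

For the lower bound we use a martingale whose large jumps always point away from the origin. Let $1/\varepsilon$ be a positive integer. Let $\xi_i$ be i.i.d., equal to $1$ with probability $\varepsilon/(1+\varepsilon)$ and to $-\varepsilon$ otherwise. They have mean $0$ and variance $\varepsilon$. If $M_{i-1}\ne0$, put $d_i=\operatorname{sign}(M_{i-1})\xi_i$. If $M_{i-1}=0$, let $d_i$ be $(\xi_i)_+$ times an independent symmetric sign.

Then $t_i\le\varepsilon$, $M_i\in\varepsilon\mathbb Z$, and $|M_i|=(|M_{i-1}|+\xi_i)_+$. Hence
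$$|M_n|=\max_{0\le j\le n}(\xi_{j+1}+\dots+\xi_n).$$
Take $n=\lfloor v/\varepsilon\rfloor$ and let $\varepsilon\to0$. The times $\varepsilon i$ with $\xi_i=1$ converge in law to the points of a unit rate Poisson process $(N_t)$. So $|M_n|$ converges in law to $W_v$, where
$$W_t=\sup_{0\le s\le t}\{N_t-N_s-(t-s)\}.$$
By Fatou's lemma, $\mathcal B\ge EF_V(W_v)$. The process $W$ jumps by $1$ at the Poisson times and decreases at unit speed while positive.

Put $R(s)=\sqrt{2\pi}\,s^se^{-s}/\Gamma(s+\frac12)$. Gauss's integral for the digamma function gives
$$-(\log R)'(s)=\frac{\Gamma'}{\Gamma}\Big(s+\frac12\Big)-\log s=\int_0^\infty e^{-st}\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)dt .\tag{4.3}$$
The bracket lies between $0$ and $t/24$. Since $R(0+)=\sqrt2$ and $R(\infty)=1$, it follows that
$$1\le R(s)\le\min\{\sqrt2,\ e^{1/(24s)}\}.\tag{4.4}$$

For $x\ge0$ and $s>0$ define
$$U(x,s)=\frac{\Gamma(s+x+\frac12)\,e^s}{\sqrt{2\pi}\,s^{\,s+x+1/2}}=\frac{F_s(x)}{\sqrt s\,R(s+x)},\qquad J(x,s)=U(x+1,s)-U(x,s).$$
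Direct calculation gives
$$J=\frac{x+1/2}{s}\,U=\partial_xU-\partial_sU,$$
and (4.3) shows that $\partial_xU>0$. Along each path, therefore,
$$U(W_v,V)=U(0,a)+\int_0^v1_{\{W_t=0\}}\,\partial_xU(0,a+t)\,dt+\int_0^vJ(W_{t-},a+t)\,(dN_t-dt).$$

We have $0\le J(W_t,a+t)\le U(N_t+1,a+t)$. For $t\le v$, the mean of the last variable is at most $C\sum_j(j+1)^C(v/V)^j<\infty$, where $C$ depends only on $a$ and $v$. Hence the final integral has mean zero, and $EU(W_v,V)\ge U(0,a)$. Since $R\ge1$,
$$EF_V(W_v)\ge\sqrt V\,U(0,a)=\frac{\sqrt{V/a}}{R(a)} .$$
Now apply (4.4). $\square$

## 5. The Bernstein and "arcsinh" functions

Two other classical tail bounds have the form (1.1), with a different function and a different hypothesis. Theorem 2.1 does not carry over to either.

Under Bernstein's condition
$$\sum_iE|X_i|^j\le\tfrac12\,j!\,\sigma^2b^{j-2},\qquad j=2,3,\dots,\tag{5.1}$$
inequality (1.1) holds with $h_1(x)=1+x-\sqrt{1+2x}$ in place of $h_2$; see Boucheron, Lugosi and Massart (2013), Theorem 2.10.

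For symmetric real summands bounded by $b$, one has $\log Ee^{\lambda S}\le(\sigma^2/b^2)(\cosh\lambda b-1)$. Thus (1.1) holds with
$$h_*(x)=x\operatorname{arcsinh}x-\sqrt{1+x^2}+1 .$$
This equals $h_5(2x)/2$, where $h_5$ is the function of Kruglov (2006) studied in Wellner's Section 4.

**Proposition 5.1.** *(i) Inequality (2.1), with $k=1$ and $h_1$ in place of $h_2$, fails for some sums of independent centered real variables satisfying (5.1).*

*(ii) With $h_*$ in place of $h_2$, inequality (2.1) fails for some symmetric real summands. The corresponding version of Theorem 3.1(i) fails for some symmetric summands in $\mathbb R^k$, for every sufficiently large integer $k$.*

**Proof.** (i) Take $b=1$, $V=10$ and $\sigma\le1/6$. Let $X_1\sim N(0,0.6\sigma^2)$. Independently, let $X_2$ equal $\pm5$ with probability $0.008\sigma^2$ each, and $0$ otherwise. Then (5.1) is an equality for $j=2$. For $j\ge3$ it follows from
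$$E|X_1|^j\le\tfrac12j!\,\sigma^j\le\tfrac1{12}j!\,\sigma^2,\qquad E|X_2|^j=0.4\cdot5^{j-2}\sigma^2\le\tfrac5{12}j!\,\sigma^2 .$$
The function $f(x)=\exp\{10h_1(|x|/10)\}$ is convex. It satisfies $f(x)\ge1+x^2/20-|x|^3/200$ and $f(5)=e^{15-10\sqrt2}>2.35$. Conditioning on $X_2$ gives
$$Ef(X_1+X_2)\ge(1-0.016\sigma^2)Ef(X_1)+0.016\sigma^2f(5)\ge1+0.0516\sigma^2-O(\sigma^3).$$
For small $\sigma$ this exceeds $(1-\sigma^2/10)^{-1/2}=1+0.05\sigma^2+O(\sigma^4)$.

(ii) Take $b=V=1$. For $j=0,\dots,5$, the numbers $\exp h_*(\sqrt j)$ are at least
$$1,\quad1.59,\quad2.43,\quad3.60,\quad5.21,\quad7.41 .$$
If $S=\pm1$ with probability $1/20$ each and $S=0$ otherwise, then
$$E\exp h_*(|S|)\ge1.059>(9/10)^{-1/2}.$$
This proves the first claim.

For the second, put $\sigma^2=1-4^{-1/k}$ and $L=\sqrt2$, so that $\gamma_k\sigma=2b/L=\sqrt2$. The proposed norm bound then says that $E\exp h_*(|S|)\le2$. Let $S$ have $k$ independent coordinates, each equal to $\pm1$ with probability $\sigma^2/2$ per sign and to $0$ otherwise. As $k\to\infty$, $|S|^2$ converges in law to $\mathrm{Poisson}(\log4)$. The first six probabilities of this law are at least
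$$0.25,\quad0.346,\quad0.240,\quad0.111,\quad0.038,\quad0.010 .$$
Hence $\liminf_kE\exp h_*(|S|)>2.05$. $\square$

## 6. Comparisons with earlier results

**1.** For sub-Gaussian variables and vectors, bounds like (2.1) with a quadratic exponent are obtained by Gaussian integration; see Buldygin and Kozachenko (2000) and Hsu, Kakade and Zhang (2012). They involve the sub-Gaussian parameter, which for bounded sums can be arbitrarily larger than the variance.

**2.** For $S\in\mathcal S(\sigma,k,b)$, Pinelis (1994) gives (1.1) with variance $k\sigma^2$. The inequalities of Bousquet (2002) for i.i.d. summands, and of Klein and Rio (2005) in general, bound $|S|-E|S|$ with variance factor $\sigma^2+2bE|S|$. For i.i.d. summands, Marchina (2019) obtains the rate function of the individual linear functionals up to a corrective term.

Inequality (2.3) has Bennett's exponent with $\sigma^2$ itself, at the cost of a polynomial prefactor. Replacing $\sigma^2$ by a fixed $w>\sigma^2$ lowers Bennett's exponent at level $r$ by $(1+o(1))(r/b)\log(w/\sigma^2)$. So as $r\to\infty$, (2.3) is smaller by a factor exponential in $r$ than the bounds of Bousquet and of Klein and Rio, and than that of Pinelis when $k>1$. We do not claim an improvement at every level. In particular, for real sums (1.1) is the better tail bound at large levels.

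**3.** As $b\to0$, (4.2) becomes the normal mixture of Robbins and Siegmund (1970); see also de la Peña, Klass and Lai (2004). For one-sided deviations of real martingales, Howard, Ramdas, McAuliffe and Sekhon (2021) use a gamma-Poisson mixture. The function $U$ in Section 4 is a mixture of that type, and (4.2) is its Stirling approximation.

The use of supermartingales that are functions of the norm follows Pinelis (1994). The closest work in method that we know is Janz (2026), on self-normalised Bennett inequalities in Hilbert space, which also contains a direct one-step estimate for the exponential of a multiple of $h_2$. In that estimate the multiplier is the same before and after the step. Here it grows with the variance, which is what allows the Gaussian and Poisson constants to be attained together.

**4.** For non-integer $k$ we have not shown that $\gamma_k$ is optimal. We do not know whether the right side of (2.1) can be replaced by $\det(I-\Sigma/V)^{-1/2}$, where $\Sigma$ is the covariance operator of $S$.

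## 7. Appendix: proofs of Lemmas 2.1 and 2.2

We keep the notation of Section 2. Since $u=e^\ell-1$ and $\varphi=e^\ell-1-\ell$, comparison of power series gives
$$\tfrac12\ell^2\le\varphi\le\tfrac12u\ell,\qquad(1+u)^z\le1+\ell z+\varphi z^2\quad(0\le z\le1).\tag{7.1}$$

**Lemma 7.1.** *Let $D\ge1$, $0\le\delta\le1$, $r\ge0$ and $r+z\ge0$. Suppose that $y\le z\le\delta$ and $(r+z)^2\le r^2+2ry+D^2\delta^2$. Then*
$$\frac{F_V(r+z)}{F_V(r)}\le1+\ell y+\varphi y^2+\frac{(2D^2-1)\delta^2}{2V}.$$

Lemma 2.1 is the case $D=1$, $y=\langle\theta,d\rangle$, $z=|x+d|-|x|$ and $\delta=|d|$.

**Proof.** The hypotheses imply
$$0\le u(z-y)\le\frac{D^2\delta^2-z^2}{2V}.\tag{7.2}$$
Let $H=\log F_V$, so that $H'(r)=\ell$ and $0\le H''\le1/V$.

*Case $z<0$.* The increment $I=H(r+z)-H(r)$ satisfies $\ell y\le\ell z\le I\le0$. By Taylor's formula, the inequality $\ell\le u$, and (7.2),
$$I\le\ell z+\frac{z^2}{2V}\le\ell y+\frac{D^2\delta^2}{2V}.$$
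The claim follows from $e^I\le1+I+I^2/2$ and $I^2/2\le\ell^2y^2/2\le\varphi y^2$.

*Case $0\le z\le1$.* Concavity of the logarithm, and then of $t\mapsto t^z$, gives
$$\frac{F_V(r+z)}{F_V(r)}=\exp\int_0^z\log\Big(1+u+\frac tV\Big)dt\le\Big(1+u+\frac z{2V}\Big)^z\le(1+u)^z+\frac{z^2}{2V}(1+u)^{z-1}.\tag{7.3}$$
This settles the case $r=0$. Suppose $r>0$, and put $w=\varphi/u\in[0,1]$. By (7.1), $\ell\ge2w\ge(1+z)w$, and so
$$(1+u)^z\le1+u-(1-z)\ell-(1-z^2)\varphi\le(1+u)\{1-(1-z^2)w\}.\tag{7.4}$$
Next,
$$\ell+\varphi(z+y)\le u+(2z-1)\varphi\le u(1+z^2w).$$
Multiplying by $z-y$, and using (7.1) and (7.2), we obtain
$$(1+u)^z\le1+\ell z+\varphi z^2\le1+\ell y+\varphi y^2+\frac{(D^2\delta^2-z^2)(1+z^2w)}{2V}.\tag{7.5}$$
Bound the first term on the right of (7.3) by (7.5), and the second by (7.4). This yields
$$\frac{F_V(r+z)}{F_V(r)}\le1+\ell y+\varphi y^2+\frac{D^2\delta^2+z^2w(D^2\delta^2-1)}{2V}.$$
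Finally, $0\le z^2w\le1$ and $D^2\delta^2-1\le(D^2-1)\delta^2$. $\square$

**Proof of Lemma 2.2.** By homogeneity assume $|d|=1$. Write $F=F_V$, and regard $A=\varphi F$ and $B=F/(2V)$ as functions of $r$. Then
$$K_V(x,d)=c^2A(r)+B(r),\qquad c=\langle\theta,d\rangle.$$
Both $A$ and $B$ are convex and increasing, and $A(0)=0$. So $K_V(\cdot,d)$ is convex on every line through the origin. It remains to show that its second derivative at each $x\neq0$ is nonnegative in every direction.

Write the direction as $p\theta+\eta$ with $\eta\perp\theta$, and put $q=\langle d,\eta\rangle$. Then
$$q^2\le(1-c^2)|\eta|^2.\tag{7.6}$$
The derivatives of $r$ and $c$ in this direction are
$$\dot r=p,\qquad\ddot r=\frac{|\eta|^2}r,\qquad\dot c=\frac qr,\qquad\ddot c=-\frac{2pq+c|\eta|^2}{r^2}.$$
Hence
$$r^2\ddot K=(c^2r^2A''+r^2B'')p^2+4c(rA'-A)pq+2Aq^2+\{c^2(rA'-2A)+rB'\}|\eta|^2 .\tag{7.7}$$

Let $\omega=\ell-u/(1+u)=e^{-\ell}-1+\ell$. Then $0\le\omega\le\varphi$ and $r\varphi'=u^2/(1+u)=\varphi+\omega$. Put $T=r\ell\varphi+\omega$. Using $F'=\ell F$, $F''=\{\ell^2+(V+r)^{-1}\}F$, $\varphi''\ge0$ and (7.1), we find
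$$\frac{rA'-A}F=T,\qquad\frac{rB'}F=\frac{u\ell}2\ge\varphi,\qquad\frac{r^2B''}F=r\ell\,\frac{u\ell}2+\frac{\varphi+\omega}2\ge T,$$
and
$$\frac{r^2A''}F\ge r^2\ell^2\varphi+2r\ell\omega=\frac{T^2-\omega^2}\varphi\ge\frac{T^2}\varphi-T .$$
Substituting in (7.7) and discarding nonnegative terms gives
$$\frac{r^2\ddot K}F\ge\frac{(cTp+\varphi q)^2}\varphi+T\big\{(1-c^2)p^2+2cpq+c^2|\eta|^2\big\}.$$
The expression in braces is nonnegative by (7.6). $\square$

## References

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57**, 33–45.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

Buldygin, V. V. and Kozachenko, Yu. V. (2000). *Metric Characterization of Random Variables and Random Processes*. American Mathematical Society.

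de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**, 1902–1933.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* **49**, 1055–1080.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060–1077.

Kruglov, V. M. (2006). Strengthening of Prokhorov's arcsine inequality. *Theory Probab. Appl.* **50**, 677–684.

Marchina, A. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. *Stochastic Process. Appl.* **129**, 3967–3980.

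Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**, 1410–1429.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

van de Geer, S. and Lederer, J. (2013). The Bernstein-Orlicz norm and deviation inequalities. *Probab. Theory Related Fields* **157**, 225–250.

Wellner, J. A. (2017). The Bennett-Orlicz norm. arXiv:1703.01721. Statement numbers refer to this version.
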